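# Real and Gentle AdaBoost Can Fail Where AdaBoost is Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Real AdaBoost and Gentle AdaBoost differ from AdaBoost by giving each side of a base classifier its own coefficient. We show that this change destroys the consistency guarantee. For every $\delta>0$ we construct a base class of VC-dimension at most 7 and a distribution with Bayes risk at most $\delta$, on which AdaBoost stopped after $n^{1-\varepsilon}$ iterations is consistent. On the same problem, Real and Gentle AdaBoost have error at least $1/2-\delta$ at every iteration between a constant and $n^{1-\varepsilon}$, almost surely for all large $n$. Such examples exist for any fixed learning rate, are indifferent to smoothing and tie-breaking, and defeat the population algorithms even when these run forever. Sufficiently strong damping of the Newton step restores consistency.

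**Keywords:** boosting, Real AdaBoost, Gentle AdaBoost, consistency

## 1. Introduction

AdaBoost (Freund and Schapire, 1997) builds a classifier by adding a multiple of one binary base classifier at each iteration. Schapire and Singer (1999) proposed giving separate coefficients to the regions that a base classifier defines, and choosing the split with this in mind. Friedman et al. (2000) called the result Real AdaBoost and introduced Gentle AdaBoost, which replaces the exact coefficients by Newton steps. Both methods score a region by comparing the gradient of the loss with its curvature there, as current tree boosting software does (Chen and Guestrin, 2016). From any given function, an exact iteration of Real AdaBoost lowers the training loss at least as much as an iteration of AdaBoost. One would therefore expect the guarantees for AdaBoost to carry over.

Those guarantees came in several steps. Breiman (2004) treated the population algorithm, and Jiang (2004) showed that a good stopping time exists under regularity assumptions. Lugosi and Vayatis (2004) and Zhang (2004) analysed regularized estimators, Zhang and Yu (2005) restricted the step sizes, and Bickel et al. (2006) assumed two-sided bounds on the curvature. Bartlett and Traskin (2007) proved that unmodified AdaBoost, stopped after $n^{1-\varepsilon}$ iterations, is consistent for every VC class with a rich enough span. Mukherjee et al. (2013) improved the optimization rate, and Telgarsky (2013) extended consistency to the logistic loss. The analyses of unrestricted steps use the fact that the loss has the same curvature along every binary classifier. This fails once the two sides of a split can move separately.

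The negative results we know of have other causes. In the example of Long and Servedio (2010), the span of the base class does not approximate the minimizer of the loss. Zozoulenko et al. (2026) show that Newton updates can overshoot and diverge on a fixed sample, and they give a regularized remedy.

We prove that the theorem of Bartlett and Traskin is false for Real and Gentle AdaBoost. In our main result (Theorem 9), the base class and the distribution satisfy all of its assumptions and the Bayes risk is close to zero. No step overshoots. Nevertheless both algorithms do little better than guessing for every stopping sequence with $t_n\to\infty$ and $t_n\le n^{1-\varepsilon}$. The cause is the rule that selects the split, so a small fixed learning rate does not remove the problem. Theorem 10 gives a repair.

One ingredient of the construction is classical: a residual that is rotated slowly loses little norm and can still converge weakly to zero. This idea underlies divergence examples for weak greedy algorithms (Temlyakov, 2000) and for products of projections (Kopecká and Müller, 2014). See also Livshits (2003) for greedy divergence in a smooth Banach space. Our task is to make a standard algorithm carry out such a rotation of its own accord, on a random sample.

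## 2. Notation

Let $(X,Y)\in\mathcal X\times\{-1,1\}$ have distribution $P$, and put $\eta(x)=P(Y=1\mid X=x)$. We write $L(f)$ for the misclassification probability of $\operatorname{sign}f$ and $R(f)=\mathrm Ee^{-Yf(X)}$ for the exponential risk. Their infima over measurable functions are $L^\star$ and $R^\star$.

Let $\mathcal A$ be a class of subsets of $\mathcal X$, called *splits*. The *leaves* of a split $A$ are $A$ and $A^c$. The base class $\mathcal H$ consists of the $\pm1$-valued functions that are constant on the leaves of some split.

The algorithm is run on a measure $Q$. This is either the empirical measure of $n$ independent observations, or $P$ itself, in which case $n=\infty$. For a function $f$ and a set $B$, define
$$W^y(B)=\int_{B\times\{y\}}e^{-yf(x)}\,dQ,\qquad y=\pm1,$$
$$W=W^++W^-,\qquad G=W^+-W^-,\qquad S=\sqrt{W^+W^-},\qquad r=G/W,$$
with $0/0=0$. We call $W(B)$ the *weight* of $B$. The training loss is $R_Q(f)=W(\mathcal X)$. Adding a constant to $f$ on $B$ does not change $S(B)$, and the constant that minimizes $W(B)$ is $\operatorname{artanh}r(B)$.

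Fix one of the impurities $\iota=2S$ and $\iota=4S^2/W$. The *gain* of a split is $\Gamma(A)=\iota(\mathcal X)-\iota(A)-\iota(A^c)$. The procedure with parameter $\gamma\in(0,1]$ is as follows.

1. Start from $f_0\equiv0$.
2. For $t=0,1,\dots$, compute the weights from $f_t$ and choose $A_t\in\mathcal A$ with $\Gamma(A_t)\ge\gamma\sup_{A\in\mathcal A}\Gamma(A)$.
3. Obtain $f_{t+1}$ by adding, on each leaf $B$ of $A_t$, a finite number $c_B$ between $0$ and $\operatorname{artanh}r(B)$. It must satisfy $|c_B|\ge\gamma|r(B)|$ whenever $W(B)\ge2/n$.

A *run* is any sequence that obeys these rules.

Gentle AdaBoost uses $\iota=4S^2/W$, which is weighted least squares, and $c_B=r(B)$. Real AdaBoost uses $\iota=2S$ and
$$c_B=\tfrac12\ln\frac{W^+(B)+\epsilon}{W^-(B)+\epsilon},\qquad 0\le\epsilon\le1/n.$$
If $\epsilon=0$, a leaf with a single label may be given any finite value of the correct sign and of modulus at least one. When $W(B)\ge2/n$, the inequality $\ln x\ge1-1/x$ gives $|c_B|\ge|r(B)|/3$. So both algorithms, with learning rate $\nu\in(0,1]$, produce runs with $\gamma=\nu/3$.

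## 3. Inconsistency of the Boosting Procedure

We first outline the argument. Most of the probability lies on an interval $M$, where the gradient of the loss is kept nearly proportional to a profile $\psi_k$. The splits of level $k$ are orthogonal to $\psi_k$, so they cannot remove this gradient. They span all other directions, so they force the gradient to follow the profile as $k$ increases. The profiles change slowly, and following them hardly lowers the loss. They also oscillate faster and faster, so each fixed split eventually detects nothing.

Only splits of nearby levels could correct the error. Those of later levels are too small to be chosen. Those of earlier levels are disabled by *locks*. Every split of level $k$ that meets $M$ contains a tiny interval $J_k$ on which the two labels balance. When level $k$ has done its work, the algorithm, in pursuit of a small gain elsewhere, makes both labels on $J_k$ exponentially heavier. Balanced weight does not change the edge of a split, which is all that AdaBoost considers, but it destroys the gain.

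We now give the example. Fix $\gamma$ and an integer $q\ge8$. Let $s_0$ be a large multiple of $q$, and put $k_0=s_0^3$. The positive constants $c$ and $C$ depend only on $q$ and $\gamma$. The notation $o(\cdot)$ refers to $s_0\to\infty$ and is uniform over levels, times, runs and the measures $Q$ considered. All statements assume that $s_0$ is large enough in terms of $q$ and $\gamma$. Put
$$m_k=2^{-k}(k!)^{-10},\qquad\theta_k=m_k/k^3,\qquad\tau_k=m_k/k^4,$$
$$a=1-2/q,\qquad\bar u=\ln(8q),\qquad v=3\bar u+3+4q/\gamma .$$

*Profiles.* A *cell of level $k$* is an interval $[im_k,(i+1)m_k)$ in $M=[0,1)$. Let $\chi_k$ equal $1$ on the left half and $-1$ on the right half of every such cell. Cut $M$ into $q$ equal parts, each of which initially carries the pattern $\chi_{k_0-3}$.

The profiles $\psi_{k_0},\psi_{k_0+1},\dots$ are produced in stages $s=s_0,s_0+1,\dots$, which visit the parts cyclically. Suppose that stage $s$ starts at index $k'$ and that its part, the *active* part, carries $\chi_i$. On this part the successive profiles are
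$$\frac{1+\mu}2\chi_i+\frac{1-\mu}2\chi_{k'-2},$$
where $\mu$ decreases from $1$ to $-1$ in steps of $s^{-2}$. On every other part they equal the pattern it carries. After the stage, the active part carries $\chi_{k'-2}$, and the last profile serves as the first profile of the next stage. As an exception, the first stage starts from $\mu=1+1/q$.

Stage $s$ has at most $3s^2$ steps, and its indices satisfy $k\ge s^3/3$. This gives three properties.

- **(P1)** The profile $\psi_k$ is constant on cells of level $k-1$. Its values are $\pm1$ and $\pm\mu$, each taken on a set of length at least $1/(4q)$. Here $|\mu|\le2$, $s^2\mu$ is an integer, and $s^2\le k$.
- **(P2)** Every $\chi_i$ occurring in $\psi_k$ has $i\ge k-3(q+1)s^2-3\ge k-k^{3/4}$. So $\psi_k$ has integral zero over $M$ and over every cell of level at most $k-k^{3/4}$.
- **(P3)** $\sum_k\|\psi_{k+1}-\psi_k\|_\infty^2\le\sum_{s\ge s_0}3s^{-2}=o(1)$.

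*Distribution.* On $M$ set $2\eta-1=a\psi_{k_0}$. Next to $M$ place an interval $Z$ of length $1/q$ with $\eta=1/2$. Then place the following intervals for $k=k_0,k_0+1,\dots$, in order of $k$.

- The *lock* $J_k$ has two halves $J_k^+$ and $J_k^-$, each of length $m_k$, and $Y=y$ on $J_k^y$. Each half is cut into $1/(km_k)$ *pieces* of length $km_k^2$.
- Each piece of $J_k^y$ has $k$ *fuel intervals* of its own. They have length $\theta_k$, and on them $\frac12\ln\frac\eta{1-\eta}=-yv$.

The intervals of level $k$ have total length $2m_k+2k^{-3}$. Let $X$ be uniform on the resulting interval $\mathcal X$. Its density $p$ satisfies $1-2/q\le p\le1$.

*Splits.* Call $U\subset M$ *balanced at level $k$* if $\int_U\psi_k=0$ and $U$ is a union of at most two intervals, each made of at most $2k$ cells of level $k$. The empty set is balanced. The splits of level $k\ge k_0$ are of three kinds.

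- A *main split* is $U\cup J_k$, with $U$ balanced at level $k$. In particular, $J_k$ is a split.
- A *closing split* is a piece of $J_k$ together with one of its fuel intervals.
- A *release split* is a piece of $J_k$ alone.

These form $\mathcal A$. Each is a union of at most three intervals and is disjoint from $Z$.

**Lemma 1** *Let $g$ be constant on the cells $I$ of level $k$, with $|\sum_{I\subset U}g(I)|\le\beta$ for every $U$ balanced at that level. Let $\lambda$ be the value of $g$ on a cell where $\psi_k=1$. Then $\|g-\lambda\psi_k\|_\infty\le C\beta$.*

**Proof** Two cells with opposite values of $\psi_k$ form a balanced set. Hence $g=\pm\lambda+O(\beta)$ where $\psi_k=\pm1$. If $\mu=0$, each remaining cell is balanced by itself, and we are done.

Otherwise $g=\pm\lambda'+O(\beta)$ where $\psi_k=\pm|\mu|$, for some $\lambda'$. By (P1) there is a balanced set made of $s^2$ consecutive cells with value $|\mu|$ and $s^2|\mu|$ consecutive cells with value $-1$. It gives $\lambda'=|\mu|\lambda+O(\beta)$. ■

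Next we introduce a measure of the distance from a prescribed gradient. For $x\in M$ let
$$\Phi_x(z)=\eta(x)e^{-z}+(1-\eta(x))e^z,\qquad g_f(x)=-\Phi_x'(f(x)),\qquad\rho=2\sqrt{\eta(1-\eta)}\ge c.$$
Then $R_M(f):=\int_M\Phi_x(f(x))\,dx=\int_M\sqrt{g_f^2+\rho^2}$. For a bounded function $g$, define the duality gap
$$\Xi(f,g)=\int_M\Big(\Phi_x(f(x))+g(x)f(x)-\min_z\big[\Phi_x(z)+g(x)z\big]\Big)dx\ \ge0 .$$

**Lemma 2** *We have $\Xi(f,g)\le C\|g_f-g\|_\infty^2$ and $\Xi(f,g+h)\le2\,\Xi(f,g)+C\|h\|_\infty^2$. If $\|g\|_\infty\le C$, then $\int_M|g_f-g|\le C\big(\Xi(f,g)+\sqrt{\Xi(f,g)}\big)$.*

**Proof** See Appendix A. ■

The *auxiliary intervals* are $Z$, the pieces and the fuel intervals. Every $f$ in the span of $\mathcal H$ is constant on each of them. Summing over these intervals, put
$$E(f)=\sum_B\Big(\sqrt{W^+(B)}-\sqrt{W^-(B)}\Big)^2,\qquad R_0=2\sum_BS(B).$$
Then $W(M^c)=E(f)+R_0$, and $R_0$ does not depend on $f$. The total gap is
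$$\mathcal G(f,g)=p\,\Xi(f,g)+E(f)\ge0 .$$

We use two conditions. The first is the richness assumption of Bartlett and Traskin. The second describes how runs behave in the example.

**Condition 1 (Denseness)** *The infimum of $R$ over the span of $\mathcal H$ is $R^\star$.*

**Condition 2** *Let $K>2k_0$. We have $E(f_0)\le Ck_0^{-2}$, and there are times $0=\sigma_{k_0-1}\le\sigma_{k_0}\le\dots\le\sigma_K$ such that the following hold on each period $T_k=[\sigma_{k-1},\sigma_k]$.*

*a. **Resolution.** For $t\in T_k$,*
$$|R_Q(f_t)-pR_M(f_t)-E(f_t)-R_0|\le Ck^{-2}.\tag{1}$$

*b. **Stationarity.** There are $t\in T_k$ and $|\lambda_k|\le C$ with $\mathcal G(f_t,\lambda_k\psi_k)\le Ck^{-2}$.*

*c. **Conservation.** For $t,t'\in T_k$, we have $|\int_M(f_{t'}-f_t)\psi_k|\le Ck^{-2}$.*

**Theorem 3** *If a run satisfies Condition 2, then*
$$R_Q(f_t)\ge1-1/q\quad\text{and}\quad L(f_t)\ge1/2-4/q\qquad\text{for }\sigma_{2k_0}\le t\le\sigma_K .$$
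*Moreover, $\sigma_K\ge c/m_j$, where $j=\lfloor K-K^{3/4}\rfloor$.*

**Proof** Up to a term independent of $f$, the gap $\mathcal G(f,g)$ equals $pR_M(f)+E(f)+p\int_Mgf$. So parts (a) and (c) give, for $t\le t'$ in $T_k$ and $|\lambda|\le C$,
$$\mathcal G(f_{t'},\lambda\psi_k)+\big[R_Q(f_t)-R_Q(f_{t'})\big]\le\mathcal G(f_t,\lambda\psi_k)+Ck^{-2}.\tag{2}$$
Both terms on the left are nonnegative, since no iteration increases $R_Q$.

Set $\lambda_{k_0-1}=a$, $\psi_{k_0-1}=\psi_{k_0}$ and $\epsilon_k=k^{-2}+\|\psi_k-\psi_{k-1}\|_\infty^2$. We claim that
$$\mathcal G(f_{\sigma_{k-1}},\lambda_{k-1}\psi_k)\le C\epsilon_k .$$
For $k=k_0$ this holds because $g_{f_0}=a\psi_{k_0}$. For $k>k_0$, part (b) and (2) on $T_{k-1}$ give $\mathcal G(f_{\sigma_{k-1}},\lambda_{k-1}\psi_{k-1})\le Ck^{-2}$. Lemma 2 then lets us replace $\psi_{k-1}$ by $\psi_k$.

Now apply (2) on $T_k$. Throughout this period $\mathcal G(f_t,\lambda_{k-1}\psi_k)\le C\epsilon_k$, and the training loss falls by at most $C\epsilon_k$. By (P3), $\sum_k\epsilon_k=o(1)$. Thus $R_Q(f_t)=1-o(1)$ and $E(f_t)=o(1)$ for all $t\le\sigma_K$. Comparing (1) at times $t$ and $0$, and using Lemma 2, we obtain
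$$R_M(f_t)=1-o(1),\qquad\int_M|g_{f_t}-\lambda\psi_k|=o(1)\qquad(t\in T_k,\ \lambda=\lambda_{k-1}).\tag{3}$$

Let $k>2k_0$, so that $|\psi_k|\le1$. The function $|\psi_{k_0}|$ equals $1+1/q$ on a set of length $1/(2q)$ and equals $1$ elsewhere. Since $\rho^2=1-a^2\psi_{k_0}^2$, we have $\int_M\sqrt{a^2+\rho^2}=1-c_0$, with $c_0>0$ depending only on $q$. By (3),
$$1-o(1)\le\int_M\sqrt{\lambda^2+\rho^2}\le1-c_0+(|\lambda|-a)_+ .$$
Hence $|\lambda|\ge a+c_0/2$.

Consider the points of $M$ at which
$$|2\eta-1|=a,\qquad\lambda\psi_k\operatorname{sign}(2\eta-1)=|\lambda|,\qquad|g_{f_t}-\lambda\psi_k|<c_0/2 .$$
Off the active part, $\psi_k$ takes each of the values $\pm1$ on half of every cell of level $k_0$, and $\eta$ is constant on these cells. So the points considered have total length at least $\frac12(1-\frac1q)-\frac1{2q}-o(1)\ge\frac12-\frac2q$.

At each such point, $g_{f_t}$ has the sign of $2\eta-1=-\Phi_x'(0)$ and a larger modulus. Since $-\Phi_x'$ is decreasing, $f_t$ has the opposite sign to $2\eta-1$. The conditional error there is $1-1/q$. Therefore
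$$L(f_t)\ge p(1-1/q)(1/2-2/q)\ge1/2-4/q .$$

Finally, take $t=\sigma_K$. Off the active part, each cell of level $j$ on which $f_t$ is constant contributes at least $am_j$ to the integral in (3), by (P2). So $f_t$ has at least $c/m_j$ jumps in $M$. An iteration creates at most four. ■

The following sections verify Condition 2 for every run.

### 3.1 A Single Iteration

Let $\omega_k=\exp(-k\sqrt{\ln k})$, and note that $e^{Ck}\omega_k=o(1)$. We call $Q$ *accurate to level $K$* if it gives no mass to the sets $J_k^y\times\{-y\}$ and, for some $\zeta$ with $1/n\le\zeta\le m_{K+1}\omega_{K+1}$,
$$|Q(B)-P(B)|\le\sqrt{\zeta P(B)}+\zeta\tag{4}$$
for every $B$ of the form $\text{interval}\times\{y\}$.

This has two consequences. First, $Q(B)\le2P(B)+2\zeta$. Second, for $k_0\le k\le K+1$, the ratio $Q(B)/P(B)$ is within $k^{-2}$ of one whenever $P(B)\ge c\theta_k$. The latter covers $Z$, the cells and the fuel intervals of level $k$ with either label, and each half of $J_k$ with its own label. Through Section 3.5 we fix $K>2k_0$, a measure $Q$ accurate to level $K$, and a run.

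Let $u_t$ be the value of $f_t$ on $Z$. Then
$$f_t=u_t+\sum_{i<t}\alpha_i\mathbf 1_{A_i},\qquad\alpha_i=c_{A_i}-c_{A_i^c}.$$
Write $\Delta_t=R_Q(f_t)-R_Q(f_{t+1})$. Let $\tilde f_t=f_t+\operatorname{artanh}r(\mathcal X)$ be the iterate with its intercept optimized, and let $e_t=R_Q(f_t)-R_Q(\tilde f_t)$. A tilde marks quantities computed from $\tilde f_t$. Define
$$d(B)=\Big|\sqrt{\tilde W^+(B)}-\sqrt{\tilde W^-(B)}\Big|,\qquad D_t=\sup_{A\in\mathcal A}d(A)^2,\qquad\sigma_k=\min\{t:D_t\le\tau_k\}\quad(k\ge k_0).$$
For disjoint $B$ and $B'$ we have the elementary relations
$$\tilde W=2S+d^2,\qquad d^2\tilde W\le\tilde G^2\le2d^2\tilde W,\qquad d(B)\le d(B\cup B')+\sqrt{\tilde W(B')}.\tag{5}$$

**Lemma 4** *The following statements hold.*

*a. $\Delta_t\ge S(A_t)c_{A_t}^2+S(A_t^c)c_{A_t^c}^2$, and $\sum_t\Delta_t\le1$.*

*b. On $Z$, both $|f_t|$ and $|\tilde f_t|$ are at most $\bar u$. Also $S(Z)\ge1/(8q)$ and $cW\le\tilde W\le CW$.*

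*c. $W(A_t)\ge cD_t$.*

*d. For $t<\sigma_K$, both leaves have weight at least $2/n$, and $\Delta_t\ge c(D_t+e_t)$. Hence $\sigma_k\le C/\tau_k$ for $k\le K$.*

**Proof** See Appendix B. ■

### 3.2 Closing of the Locks

For a closing split whose piece lies in $J_j^y$, let $b$ be $-y$ times the sum of the coefficients $\alpha_i$ it has received so far. Until a release split of level $j$ is used, a piece $B\subset J_j^y$ has weight
$$W(B)=Q(B)\exp\Big(-yh+\sum b\Big).\tag{6}$$
Here $Q(B)$ is the mass of $B$, and the sum is over the $j$ closing splits that contain $B$. The number $h$ is the same on the whole lock, so it cancels from $S(J_j)$.

**Lemma 5** *Let $k_0\le j\le K+1$ and $j^*=\min\{K,\lfloor3j/2\rfloor\}$.*

*a. No release split of level $j$ is chosen before $\sigma_{j^*}$. For $t\le\sigma_{j^*}$, all closing splits of level $j$ have $-v\le b\le2v$.*

*b. If a closing split of level $j$ is chosen at a time $t<\sigma_{j^*}$, then $D_t\le C\theta_j$. In particular, $t\ge\sigma_{j-1}$.*

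*c. If $j\le K$ and $\sigma_j\le t\le\sigma_{j^*}$, all closing splits of level $j$ have $b\ge1$. Hence $S(J_j)\ge cm_je^j$.*

**Proof** We prove (a) and (b) by induction on time. Suppose that (a) holds up to time $t$. By (6), $S(J_j)\le Cm_je^{2vj}$. Since $J_j$ is a split, (5) gives $W(J_j)\le C(m_je^{2vj}+D_t)$. Again by (6), a piece carries at most a fraction $Ce^{3vj}(jm_j^2+\zeta)/m_j$ of this weight. So the weight $w$ of any piece satisfies
$$w\le e^{Cj}(m_j+\zeta/m_j)(m_j+D_t)=o(\tau_{j^*})+o(D_t).\tag{7}$$
The last step uses $\ln(1/m_k)\sim10k\ln k$, $j^*\le3j/2$ and the upper bound on $\zeta$.

Let $t<\sigma_{j^*}$. Then $D_t>\tau_{j^*}$, so $w=o(D_t)$, and Lemma 4(c) excludes release splits. If a closing split is chosen, the same lemma gives $cD_t\le C\theta_j+o(D_t)$. Thus $D_t\le C\theta_j\le\tau_{j-1}$, which is (b), and $w=o(\theta_j)$.

Consider such a step. By symmetry take $y=-1$. The value of $f_t$ on the fuel interval is $z=b+u_t$. If $Q^\pm$ are the masses of the two labels on this interval, an exact step would move $z$ to
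$$z^*=\tfrac12\ln\frac{Q^+}{Q^-+we^{-z}}=v+o(1).$$
The new value $z'$ lies between $z$ and $z^*$. The new coefficient is $b'=z'-u_{t+1}=b+c_{A_t}-c_{A_t^c}$.

Put $\beta_t=(|c_{A_t^c}|-\gamma/2)_+$. If $b\le v-\bar u-2$, then $z\le z^*-1$. In this case $c_{A_t}\ge\gamma\tanh1\ge\gamma/2$, so $b'\ge b-\beta_t$. Otherwise $z'\ge v-2\bar u-2$, so $b'\ge v-3\bar u-2$. The same argument applies from above, and therefore
$$\min\{b-\beta_t,\ v-3\bar u-2\}\le b'\le\max\{b+\beta_t,\ v+3\bar u+2\}.\tag{8}$$
By Lemma 4, $\sum_t\beta_t\le\sum_tc_{A_t^c}^2/(2\gamma)\le4q/\gamma$. Each $b$ starts at zero. Applying (8) at all its updates so far, and using the definition of $v$, we find that it is still in $[-v,2v]$. This completes the induction.

For (c), consider time $\sigma_j$. By (5) and (7), every fuel interval $F$ of level $j$ has $d(F)^2\le C\tau_j=o(\theta_j)$. On the other hand, again for $y=-1$,
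$$d(F)^2=4S(F)\sinh^2\big((\tilde z-\hat v)/2\big),$$
where $\tilde z$ is the value of $\tilde f_{\sigma_j}$ on $F$, $\hat v=\frac12\ln(Q^+/Q^-)=v+o(1)$, and $S(F)\ge c\theta_j$. Hence $\tilde z=v+o(1)$ and $b\ge v-\bar u-1$. By (8), until $\sigma_{j^*}$ we keep $b\ge v-3\bar u-2-4q/\gamma=1$. The bound on $S(J_j)$ follows from (6). ■

### 3.3 Resolution

Let $k_0\le k\le K$. By Lemma 5, all $2/m_k$ closing splits of level $k$ are used before $\sigma_k$, and none is used before $\sigma_{k-1}$. Let $\sigma_k'$ be the time of the $k^2$-th choice of a closing split of level $k$. Then $\sigma_{k-1}\le\sigma_k'<\sigma_k$. We also set $\sigma'_{K+1}=\sigma_K$.

**Lemma 6** *Let $k_0\le k\le K+1$ and $t\le\sigma_k'$. No split of level above $k$ is chosen before time $t$. At time $t$, the lock $J_k$ and every cell of level $k$ have weight at most $C(m_k+D_t)$.*

**Proof** We use induction on $t$. Suppose that no split of higher level has been chosen so far. At most $k^2$ pieces of $J_k$ have been affected by closing splits, so (6) gives
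$$S(J_k)\le Cm_k+Ck^2e^{2vk}(km_k^2+\zeta)\le Cm_k .$$
Hence $W(J_k)\le C(m_k+D_t)$.

Let $I$ be a cell of level $k$. Since $f_t$ is constant on $I$, we have $S(I)\le Cm_k$. If $\psi_k(I)=0$, put $I'=\emptyset$. Otherwise at least $c/m_k$ cells carry the opposite value of $\psi_k$. The total weight is at most one, so one of them, $I'$, has weight at most $Cm_k$. In either case $I\cup I'\cup J_k$ is a split, and (5) gives $W(I)\le C(m_k+D_t)$.

It follows that $e^{|f_t|}\le C(1+D_t/m_k)$ on $M$. On the auxiliary intervals of levels above $k$, we have $f_t=u_t$. A split of level above $k$ has $Q$-mass at most $C(km_{k+1}+\zeta)=o(\tau_k)$. If $t<\sigma_k'$, then $D_t>\tau_k$, so the weight of this split is $o(D_t)$. By Lemma 4(c), it is not chosen. ■

Since $\sigma_k\le\sigma'_{k+1}$, the functions $f_t$ and $\tilde f_t$ are constant on cells of level $k+1$ for all $t\le\sigma_k$. Their training losses are at most one. The accuracy of $Q$ therefore gives (1) for both of them, which proves Condition 2(a). Accuracy also gives $E(f_0)\le Ck_0^{-2}$, since the locks and fuel intervals together form an interval of length at most $Ck_0^{-2}$.

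### 3.4 Stationarity

**Lemma 7** *Condition 2(b) holds.*

**Proof** Consider the first $k^2$ times at which a closing split of level $k$ is chosen. At each of them $D_t\le C\theta_k$, by Lemma 5(b). By Lemma 4(d), at one of them we also have $e_t\le Ck^{-2}$. Fix this time, and put $g=g_{\tilde f_t}$.

By Lemma 6, $g$ is constant on cells of level $k$, and these cells and $J_k$ have weight at most $Cm_k$. In particular $\|g\|_\infty\le C$. Apply (5) to the splits $U\cup J_k$ and $J_k$. For every balanced $U$ we obtain
$$|\tilde G(U)|\le C\sqrt{km_k\theta_k}=Cm_k/k .$$
Accuracy gives $\tilde G(I)=pm_kg(I)+O(m_kk^{-2})$ for each cell $I$, and $U$ has at most $4k$ cells. So Lemma 1 applies with $\beta=C/k$. It yields $|\lambda_k|\le C$ with $\|g-\lambda_k\psi_k\|_\infty\le C/k$. Consequently
$$\Xi(\tilde f_t,\lambda_k\psi_k)\le Ck^{-2},\qquad|\tilde G(M)|\le C/k .$$

Next we bound $E(\tilde f_t)=\sum_Bd(B)^2$. A piece has only one label and is itself a split, so $\tilde W(B)=d(B)^2\le D_t$. By (5), a fuel interval then has $d(B)^2\le4D_t$. Levels up to $k$ therefore contribute at most
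$$C\sum_{j\le k}D_t/m_j\le Ck^{-3}.$$
The higher levels occupy an interval of length at most $Ck^{-2}$, on which $|\tilde f_t|\le\bar u$. They contribute at most $Ck^{-2}$.

By (5) and the Cauchy–Schwarz inequality, the sum of $|\tilde G(B)|$ over all pieces and fuel intervals is at most $C/k$. Since $\tilde G(\mathcal X)=0$, we get $|\tilde G(Z)|\le C/k$, and hence $d(Z)^2\le Ck^{-2}$.

Thus $\mathcal G(\tilde f_t,\lambda_k\psi_k)\le Ck^{-2}$. The functions $f_t$ and $\tilde f_t$ differ by a constant, and $\int_M\psi_k=0$. By (1), replacing $\tilde f_t$ by $f_t$ increases the gap by at most $e_t+Ck^{-2}$. ■

### 3.5 Conservation

**Lemma 8** *Condition 2(c) holds.*

**Proof** Constants do not change $\int_Mf\psi_k$, so only main splits matter. Suppose that $A_t=U\cup J_j$, with $U\ne\emptyset$, is chosen at a time $\sigma_{k-1}\le t<\sigma_k$. It changes the integral by $\alpha_t\int_U\psi_k$.

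By Lemma 6, $j\le k+1$. The change is zero if $j=k$, and by (P2) it is zero if $j\le k-k^{3/4}$. In the remaining cases, Lemma 4 gives
$$\Big(\alpha_t\int_U\psi_k\Big)^2\le Ck^2\,\frac{m_j^2}{S(A_t)}\,\Delta_t .$$

If $j=k+1$, then $A_t$ contains a cell of that level on which $f_t$ is constant. So $S(A_t)\ge cm_{k+1}$.

If $k-k^{3/4}<j<k$, then $\sigma_j\le t<\sigma_{j^*}$, and Lemma 5(c) gives $S(A_t)\ge cm_je^j$. Moreover, $m_j/m_{k+1}\le\exp(Ck^{3/4}\ln k)\le e^j$.

In both cases $m_j^2/S(A_t)\le Cm_{k+1}$. By the Cauchy–Schwarz inequality, the absolute changes over the period sum to at most
$$Ck\sqrt{m_{k+1}\sigma_k}\le Ck\sqrt{m_{k+1}/\tau_k}\le Ck^{-2}.\qquad■$$

### 3.6 Inconsistency of Real and Gentle AdaBoost

We can now state the main result.

**Theorem 9** *Let $\delta>0$ and $\gamma\in(0,1]$. There exist a distribution $P$ with $X$ uniform on an interval, a countable class $\mathcal A$ of splits, and a number $t_0$ with the following properties.*

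*a. The class $\mathcal H$ has VC-dimension at most 7 and satisfies Condition 1, and $L^\star,R^\star\le\delta$. For every $\varepsilon\in(0,1)$, AdaBoost over $\mathcal H$ stopped after $n^{1-\varepsilon}$ iterations has risk converging almost surely to $L^\star$.*

*b. Almost surely, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$, every run on the sample satisfies*
$$L(f_t)\ge\tfrac12-\delta\quad\text{and}\quad R_Q(f_t)\ge1-\delta\qquad\text{for all }t_0\le t\le n^{1-\varepsilon}.$$

*c. Every run on $Q=P$ satisfies the same inequalities for all $t\ge t_0$.*

*In particular, (b) and (c) hold for Real and Gentle AdaBoost with any learning rate in $[3\gamma,1]$.*

**Proof** Take the example above, with $q$ large in terms of $\delta$.

A function in $\mathcal H$ changes sign at most six times, so no eight points are shattered. We have $L^\star\le2/q$ and $R^\star=2\,\mathrm E\sqrt{\eta(1-\eta)}\le2/\sqrt q+2/q$.

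The span of $\mathcal H$ contains the indicator of every split. Hence it contains the indicators of all pieces, fuel intervals and balanced sets. By Lemma 1 with $\beta=0$, the balanced sets of level $k$ span all step functions of that level that are orthogonal to $\psi_k$. For large $k$, by (P2), these include every step function of level $k_0$.

So, for each $j$, the span contains the function that equals $\frac12\ln\frac\eta{1-\eta}$ on $M$ and on the fuel intervals of levels up to $j$, equals $yj$ on $J_i^y$ for $i\le j$, and vanishes elsewhere. Its exponential risk tends to $R^\star$ as $j\to\infty$. This proves Condition 1. Corollary 9 of Bartlett and Traskin (2007) states that finite VC-dimension and Condition 1 imply almost sure consistency of AdaBoost stopped after $n^{1-\varepsilon}$ iterations. This completes (a).

Set $t_0=C/\tau_{2k_0}$, with the constant of Lemma 4(d). If $Q$ is accurate to level $K>2k_0$, then Sections 3.3–3.5 show that every run satisfies Condition 2. Theorem 3 gives the two inequalities for $t_0\le t\le\sigma_K$, together with
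$$\sigma_K\ge c/m_{\lfloor K-K^{3/4}\rfloor}.\tag{9}$$
The measure $P$ is accurate to every level, so (c) follows.

For the empirical measure, (4) holds with $\zeta=(\ln n)^2/n$ for all large $n$, almost surely. To see this, apply Bernstein's inequality to the $O(n^2)$ intervals with endpoints on a grid of mesh $1/n$, bracket a general interval between two of them, and use the Borel–Cantelli lemma.

Let $K$ be the largest integer with $\zeta\le m_{K+1}\omega_{K+1}$. Since $\ln(1/m_k)\sim10k\ln k$, we have $10K\ln K\sim\ln n$ as $n\to\infty$. The logarithm of the right side of (9) is therefore also asymptotic to $\ln n$. So $\sigma_K\ge n^{1-\varepsilon}$ for all large $n$, which proves (b). ■

## 4. Discussion

The training loss starts at one. Theorem 9 shows that, on a problem that AdaBoost solves, its two greedier relatives can spend $n^{1-\varepsilon}$ iterations without lowering that loss by more than $\delta$. The failure is one of optimization, and it occurs even with unlimited data.

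The example exploits the division of the gradient by the weight of a leaf. It therefore suggests damping this division. For $\kappa\in(0,1]$, let *damped Gentle AdaBoost* choose the split that maximizes
$$\Gamma_\kappa(A)=\sum_{B\in\{A,A^c\}}\frac{G(B)^2}{W(B)+\kappa}$$
and add $c_B=G(B)/(W(B)+\kappa)$ on each leaf. This is the ridge penalty of Chen and Guestrin (2016), applied to the exponential loss. A constant penalty in their normalization corresponds to $\kappa$ of order $1/n$. A much larger penalty restores the full guarantee.

**Theorem 10** *Let $P$ be any distribution, and let $\mathcal H$ have finite VC-dimension and satisfy Condition 1. Let $t_n=\lceil n^{1-\varepsilon}\rceil$ with $\varepsilon\in(0,1)$, and suppose that $\kappa_n\in(0,1]$ and $\kappa_n(\ln n)^2\to\infty$. Then damped Gentle AdaBoost satisfies $L(f_{t_n})\to L^\star$ almost surely.*

**Proof** See Appendix C. ■

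We have not determined the least damping that suffices, and three other questions remain.

First, Theorem 9 covers the whole range of stopping rules considered by Bartlett and Traskin. It does not cover times of order $n$ and beyond, when the sample no longer resolves the construction.

Second, our base class is built for the purpose. It can be viewed as decision stumps on the binary features $\mathbf 1_A(X)$, but it is not the class of all axis-parallel trees in a fixed dimension. A consistency proof for those trees would have to use more than their VC-dimension and denseness.

Third, the locks rely on the unbounded curvature of the exponential loss. Newton boosting with the logistic loss would need a different mechanism.

## Appendix A. Proof of Lemma 2

Fix $x$, and let $\xi(g)$ be the integrand of $\Xi$, viewed as a function of the real number $g$. The minimizer $z(g)$ solves $-\Phi_x'(z)=g$, and $\Phi_x''=\Phi_x=\sqrt{\Phi_x'^2+\rho^2}$. Hence
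$$\xi'(g)=f(x)-z(g),\qquad\xi''(g)=(g^2+\rho^2)^{-1/2}\le C,\qquad\xi(g_f)=\xi'(g_f)=0 .$$
The first claim follows from Taylor's formula. The second follows from $\xi(g+h)+\xi(g-h)\le2\xi(g)+Ch^2$ and $\xi\ge0$.

For the third, let $|g|\le C$ and $\ell=|g_f-g|$. Then
$$\xi(g)=\int_g^{g_f}\frac{y-g}{\sqrt{y^2+\rho^2}}\,dy\ge\frac{\ell^2}{2(C+\ell)} .$$
So $\ell\le C(\xi+\sqrt\xi)$. Integrate over $M$ and apply Jensen's inequality. ■

## Appendix B. Proof of Lemma 4

Consider a leaf, and assume by symmetry that $r\ge0$. Let $z^*=\operatorname{artanh}r$. The decrease in weight caused by adding $z$ is concave in $z$, vanishes at zero, and increases on $[0,z^*]$. If $S>0$, then on this interval it equals
$$2S\big(\cosh z^*-\cosh(z^*-z)\big)\ge2S(\cosh z-1)\ge Sz^2 .$$
This proves (a). At $z=r$ the decrease is $W(1-\cosh r+r\sinh r)\ge Wr^2/2$. By concavity and monotonicity, for $z\in[0,z^*]$ it is at least
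$$\tfrac12\,G\min\{z,r\}.\tag{10}$$

Each label on $Z$ has $Q$-mass at least $1/(8q)$, and $R_Q(\tilde f_t)\le R_Q(f_t)\le1$. This gives the bounds on $Z$ in (b). It also gives $|\tilde f_t-f_t|\le2\bar u$, so the two sets of weights are comparable.

For a split $A$, put $x_y=W^y(A)/W^y(\mathcal X)$. Since $Z\subset A^c$, the quantities $W^y(\mathcal X)$, $W^y(A^c)$ and $1-x_y$ all lie in $[c,1]$. We have $d(A)^2=S(\mathcal X)(\sqrt{x_+}-\sqrt{x_-})^2$. The gains for the two impurities are, respectively,
$$S(\mathcal X)\Big[(\sqrt{x_+}-\sqrt{x_-})^2+(\sqrt{1-x_+}-\sqrt{1-x_-})^2\Big]\quad\text{and}\quad\frac{4S(\mathcal X)^4(x_+-x_-)^2}{W(\mathcal X)W(A)W(A^c)} .$$
Each of these three expressions is within constant factors of $(x_+-x_-)^2/(x_++x_-)$. Hence $d(A_t)^2\ge cD_t$, and (c) follows from $d^2\le\tilde W$.

For $t<\sigma_K$, both leaves therefore have weight at least $c\tau_K\ge2\zeta\ge2/n$. By (10),
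$$\Delta_t\ge\frac\gamma2\left(\frac{G(A_t)^2}{W(A_t)}+\frac{G(A_t^c)^2}{W(A_t^c)}\right).$$
Since $4S^2/W=W-G^2/W$, the expression in parentheses is the gain of $A_t$ for the second impurity, plus $G(\mathcal X)^2/W(\mathcal X)$. The first term is at least $cD_t$, and the second is at least $e_t$. This proves (d). ■

## Appendix C. Proof of Theorem 10

The optimization argument follows Jones (1987), Ganichev and Kalton (2003) and Mukherjee et al. (2013) in comparing the progress with the growth of the coefficients. Let $\|f\|_\star$ be the infimum of $\sum|\alpha_i|$ over representations $f=\sum\alpha_ih_i$ with $h_i\in\mathcal H$. At iteration $t$, put
$$g_t=\sup_{h\in\mathcal H}\Big|\int yh(x)e^{-yf_t(x)}\,dQ\Big|,\qquad a_t=\max\{|c_{A_t}|,|c_{A_t^c}|\}.$$
Then $\|f_{t+1}-f_t\|_\star\le a_t$. By (10), and since $\kappa\le W+\kappa\le2$,
$$\Delta_t\ge\tfrac12\Gamma_\kappa(A_t)\ge\max\{g_t^2/8,\ \kappa a_t^2/2\}\ge\sqrt\kappa\,a_tg_t/4 .$$

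Fix $\bar f$ in the span of $\mathcal H$ and $\epsilon>0$. Suppose that $R_Q(f_T)\ge R_Q(\bar f)+\epsilon$. Put $\ell_t=1+\|\bar f\|_\star+\sum_{i<t}a_i$. Convexity gives $g_t\ge\epsilon/\ell_t$ for $t<T$. Since $\sum_t\Delta_t\le1$,
$$1\ge\frac{\sqrt\kappa\,\epsilon}4\sum_{t<T}\frac{a_t}{\ell_t}\ge\frac{\sqrt\kappa\,\epsilon}4\ln\frac{\ell_T}{\ell_0}\qquad\text{and}\qquad1\ge\frac{T\epsilon^2}{8\ell_T^2}.$$
Together these give $\ln T\le8/(\epsilon\sqrt\kappa)+\ln(8\ell_0^2/\epsilon^2)$. This is false for $T=t_n$, $\kappa=\kappa_n$ and large $n$. The strong law of large numbers and Condition 1 now yield $\limsup_nR_Q(f_{t_n})\le R^\star$ almost surely.

The rest is the clipping argument of Bartlett and Traskin (2007). Let $\pi_n$ clip values to $[-l_n,l_n]$, where $l_n=(\varepsilon/4)\ln n$. Their Lemma 4 shows that $|R(\pi_nf)-R_Q(\pi_nf)|\to0$ almost surely, uniformly over combinations $f$ of $t_n+1$ elements of $\mathcal H$. Since $R_Q(\pi_nf)\le R_Q(f)+e^{-l_n}$, we get $R(\pi_nf_{t_n})\to R^\star$. Clipping preserves signs, and $L-L^\star\le\sqrt{2(R-R^\star)}$ (Zhang, 2004). ■
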